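# RELAXED CONTROLS AND THE DUAL METHOD OF CENTERS WITH UNBOUNDED CONTROL SEQUENCES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A descent algorithm for optimal control keeps the cost below its initial value. For a coercive cost this bounds an integral of the controls, but not their supremum. The convergence theory of Williamson and Polak [15], however, rests on a bound in $L_\infty$. Their main result, Theorem 11 of [15], concerns the dual method of centers of Pironneau and Polak [11], applied to problems with twice continuously differentiable data, endpoint inequality constraints and unrestricted control values. If the initial states and control values produced by the method stay in compact sets, then relaxed accumulation points exist, and all of them satisfy an F. John condition. Nothing in the algorithm enforces this hypothesis on the controls.

The later work known to us either keeps such a bound or replaces it by global regularity or special structure. Polak [12] works in a bounded subset of $L_\infty$, and the relaxed control algorithm of [7] uses a compact control set. Feng and Lu [6] admit unbounded control sets for mirror descent, but require bounded first and second derivatives of the data, apart from a convex regularizer which serves as the mirror map. Scagliotti [14] treats the gradient flow for systems linear in the control, with quadratic control cost. The Hilbert space line search theories of [3] and [13] require a gradient which is uniformly continuous on bounded or weakly compact sets, whereas a superquadratic cost is not even finite on $L_2$.

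This paper examines when the $L_\infty$ bound can be dropped. The data need only be continuously differentiable, and no convexity is assumed. Suppose that the initial states stay bounded and that the problem is coercive in the sense of Definition 5, which means roughly that the running cost dominates the dynamics for large controls. We prove three things.

First, the conclusion of Williamson and Polak holds for the unmodified method, with no bound on the controls, provided that for bounded states $\|f_u\|+\|L_u\|\le\omega(\|u\|)$. Here $f$ is the dynamics, $L$ is the running cost, and $\omega$ is a positive nondecreasing function with

$$\int_1^\infty \frac{ds}{\omega(s)}=\infty . \tag{1}$$

We call such an $\omega$ an *Osgood function*.

Second, the conclusion holds without condition (1) if an explicit pointwise weight is inserted in the direction finding problem. These two statements are part of Theorem 2, which also contains Theorem 11 of [15].

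Third, for the unmodified method, (1) is the exact threshold among growth bounds with $\omega(s)/s$ nondecreasing (Theorem 3). For each such $\omega$ violating (1), and each value of the step size parameter, there is a smooth, coercive problem obeying this growth bound, with cost strongly convex in the control, on which the method converges in $L_2$ from a bounded measurable control to a nonstationary one. The same happens for the cost $\int_0^1(u^2/2+|u|^r/r)\,dt$, for every $r>2$. This failure cannot occur for a smooth coercive function in finite dimensions, where the iterates are bounded. The failures of the gradient method found in [1] and [10] rely instead on nonsmoothness and on step sizes chosen without a line search.

Several ingredients are borrowed. The use of relaxed accumulation points is due to [15], and Lemma 4 is the duality argument of [11] with a weight. Lemma 2 is standard in the theory of Young measures [2]. The trapping argument in Section 3 is classical; see, for example, [4]. Condition (1) is Wintner's criterion [16] for the global existence of solutions of differential equations. Hutzenthaler, Jentzen and Kloeden showed that Euler's method for stochastic equations with superlinear coefficients is spoiled by oscillations on events of very small probability [8], and that taming the increments repairs it [9]. Our weight is a form of taming, and our counterexamples use similar oscillations. The additional difficulty here is that the line search reacts to the oscillations and keeps the cost decreasing.

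Section 2 contains the compactness results, and Section 3 an algorithm prototype. The convergence theorem is proved in Section 4. The counterexamples are constructed in Section 5 and Appendix A.

## 2. Compactness Properties of Unbounded Control Sequences

Let $T=[0,1]$ and $Z=\mathbb R^n\times L_\infty^m(T)$. For $z=(\xi,u)\in Z$, put $\|z\|_\infty=\|\xi\|+\|u\|_\infty$ and $\|z\|_2^2=\|\xi\|^2+\|u\|_2^2$. We consider the problem of minimizing

$$g_0(z)=\int_0^1L(x(t),u(t),t)\,dt+h_0(x(1)) \tag{2}$$

over $Z$, where

$$\dot x=f(x,u,t),\qquad x(0)=\xi, \tag{3}$$

subject to

$$g_j(z)=h_j(x(1))\le0\quad(1\le j\le p),\qquad g_j(z)=h_j(\xi)\le0\quad(p<j\le p+q). \tag{4}$$

The numbers $p$ and $q$ may be zero. The next two assumptions are in force throughout.

**Assumption 1:** The functions $f,L,f_x,f_u,L_x,L_u$ exist and are continuous on $\mathbb R^n\times\mathbb R^m\times T$, and each $h_j$ is continuously differentiable.

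**Assumption 2:** The quotient $\|f(x,u,t)\|/(1+\|x\|)$ is bounded on $\mathbb R^n\times U\times T$ whenever $U\subset\mathbb R^m$ is compact.

We write $H(x,u,\lambda,\mu_0,t)=\langle\lambda,f(x,u,t)\rangle+\mu_0L(x,u,t)$.

**Definition 1:** Let $z\in Z$ have trajectory $x$. For $0\le j\le p$, let $\lambda_j$ solve

$$-\dot\lambda_j=\nabla_xH(x,u,\lambda_j,\delta_{j0},t),\qquad\lambda_j(1)=\nabla h_j(x(1)), \tag{5}$$

where $\delta_{j0}$ is the Kronecker symbol, and put

$$c_j=\lambda_j(0),\qquad D_j(t)=\nabla_uH(x(t),u(t),\lambda_j(t),\delta_{j0},t).$$

For $j>p$, put $c_j=\nabla h_j(\xi)$ and $D_j=0$. For all $j$, let

$$g_j'(z)(\delta\xi,\delta u)=\langle c_j,\delta\xi\rangle+\int_0^1\langle D_j,\delta u\rangle\,dt .$$

**Lemma 1:** Let $S\subset Z$ be bounded. Then $x,\lambda_j,c_j,D_j$ are bounded uniformly for $z\in S$. Moreover,

$$g_j(z')-g_j(z)-g_j'(z)(z'-z)=o(\|z'-z\|_\infty)$$

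uniformly for $z,z'\in S$.

**Proof:** Assumption 2 and Gronwall's inequality give existence of $x$ on $T$ and a uniform bound for it. The other bounds follow from (5) and Assumption 1. Since $f$ is Lipschitz in $(x,u)$ on compact sets, $x$ is unique and $\|x'-x\|_\infty\le C\|z'-z\|_\infty$ on $S$.

The expansion is clear for $j>p$. For $j\le p$, abbreviate $H_j(x,u)=H(x,u,\lambda_j(t),\delta_{j0},t)$. Integration of $\frac d{dt}\langle\lambda_j,x'-x\rangle$ gives

$$\begin{aligned}g_j(z')-g_j(z)={}&\langle\lambda_j(0),\xi'-\xi\rangle+\int_0^1\big[H_j(x',u')-H_j(x,u)-\langle\nabla_xH_j(x,u),x'-x\rangle\big]dt\\&+h_j(x'(1))-h_j(x(1))-\langle\nabla h_j(x(1)),x'(1)-x(1)\rangle .\end{aligned}$$

The result follows from the uniform continuity of $\nabla_xH$, $\nabla_uH$ and $\nabla h_j$ on compact sets. ∎

Unlike those in [15], our relaxed controls need not have compact support.

**Definition 2:** A *relaxed control* is a Borel probability measure $\nu=\nu_t(du)\,dt$ on $T\times\mathbb R^m$ whose first marginal is Lebesgue measure. An ordinary control $u$ is identified with $\delta_{u(t)}\,dt$. For a function $G$, we write $G_r(y,\nu_t,t)=\int G(y,u,t)\,\nu_t(du)$. Convergence $\nu^i\to\nu$ means that the integrals of all bounded continuous functions converge. An *accumulation point* of $\{(\xi^i,u^i)\}$ is a pair $(\xi,\nu)$ such that $\xi^i\to\xi$ and $u^i\to\nu$ along a subsequence.

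For controls with values in a fixed compact set, this is the convergence used in [15]. It is metrized by

$$\rho_0(\nu,\nu')=\sup\Big\{\int\psi\,d(\nu-\nu'):\ |\psi|\le1,\ \operatorname{Lip}\psi\le1\Big\},$$

and every uniformly tight sequence has a convergent subsequence [5, Chapter 11]. On pairs we use the metric $\rho=(\|\xi-\xi'\|^2+\rho_0^2)^{1/2}$. Since $\rho_0(u,u')\le\|u-u'\|_1$, we have

$$\rho(z,z')\le\|z-z'\|_2\qquad(z,z'\in Z). \tag{6}$$

Let $\chi_N(u)=\min\{1,\max\{0,N+1-\|u\|\}\}$.

**Lemma 2:** Let $u^i\in L_\infty^m$ converge to $\nu$. Let $G(y,u,t)$ be continuous, and let $y^i:T\to\mathbb R^l$ be continuous and uniformly bounded.

(i) If $y^i\to y$ uniformly, then for all $N$ and all $t'\in T$,

$$\int_0^{t'}\chi_N(u^i)G(y^i,u^i,t)\,dt\to\int_0^{t'}(\chi_NG)_r(y,\nu_t,t)\,dt .$$

(ii) Suppose that $y^i$ solves $\dot y^i=G(y^i,u^i,t)$ and that

$$\lim_{N\to\infty}\ \limsup_{i\to\infty}\int_{\{\|u^i\|>N\}}\|G(y^i,u^i,t)\|\,dt=0. \tag{7}$$

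Then a subsequence of $\{y^i\}$ converges uniformly to a function $y$ such that $G(y(t),u,t)$ is $\nu$-integrable and $y$ solves $\dot y=G_r(y,\nu_t,t)$.

**Proof:** (i) By uniform continuity on compact sets, $y^i$ may be replaced by $y$. The integrand is then bounded and continuous in $(t,u)$, and $\nu(\{t'\}\times\mathbb R^m)=0$.

(ii) Let $\varepsilon_N$ be the upper limit in (7). Each $y^i$ is Lipschitz continuous. For fixed $N$ and all large $i$,

$$\|y^i(t)-y^i(t')\|\le C_N|t-t'|+\varepsilon_N+1/N .$$

Thus the sequence is equicontinuous, and a subsequence converges uniformly to some $y$. Apply (i) to $(1-\chi_N)\|G\|$ with the cutoff $\chi_{N'}$, and let $N'\to\infty$. This gives

$$\int(1-\chi_N)\|G(y(t),u,t)\|\,d\nu\le\varepsilon_N .$$

Hence $G$ is integrable. We may now pass to the limit in the integrated equation, first in $i$ and then in $N$. ∎

Let $\Sigma$ be the unit simplex in $\mathbb R^{p+q+1}$.

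**Definition 3:** A pair $(\xi,\nu)$ is *desirable* if there are $\mu\in\Sigma$ and absolutely continuous functions $x,\lambda$ such that

(i) $\dot x=f_r(x,\nu_t,t)$, $x(0)=\xi$ and $-\dot\lambda=(\nabla_xH)_r(x,\nu_t,\lambda,\mu_0,t)$, both integrands being $\nu$-integrable;

(ii) $\lambda(1)=\sum_{j=0}^p\mu_j\nabla h_j(x(1))$ and $\lambda(0)=-\sum_{j>p}\mu_j\nabla h_j(\xi)$;

(iii) the constraints (4) hold, and $\mu_j=0$ for each inactive constraint;

(iv) $\nabla_uH(x(t),u,\lambda(t),\mu_0,t)=0$ for $\nu$-almost every $(t,u)$.

When $\nu$ has compact support, linearity of the adjoint equation gives $\lambda=\sum_{j\le p}\mu_j\lambda_j$. Our definition then coincides with Definition 11 of [15].

The next two definitions describe what replaces the $L_\infty$ bound.

**Definition 4:** A *gauge* is a continuous function $\Theta:\mathbb R^m\to[1,\infty)$ which tends to infinity with $\|u\|$. It *dominates the data up to $K$* if, as $\|u\|\to\infty$, uniformly for $\|x\|\le K$ and $t\in T$, we have $\|f\|+\|f_x\|=o(\Theta)$ and one of the following:

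(G1) $\|L_x\|=o(\Theta)$;

(G2) $\|L_x\|=O(\Theta)$, $\ \|f_u\|=o(\|L_u\|)$, and $\|L_x\|=O\big(\|L_u\|\min\{\|L_u\|,\|u\|\}\big)$.

**Definition 5:** A sequence $\{z^i\}\subset Z$, with trajectories $x^i$, is *tempered* if there are a number $K$ and a gauge $\Theta$ dominating the data up to $K$ such that

$$\inf_ig_0(z^i)>-\infty,\qquad\sup_i\|x^i\|_\infty\le K,\qquad\sup_i\int_0^1\Theta(u^i)\,dt<\infty. \tag{8}$$

The problem is *coercive* if there are a gauge $\Theta$ dominating the data up to every $K$ and a constant $M>0$ such that, everywhere,

$$L\ge\Theta(u)/M-M,\qquad h_0\ge-M,\qquad\|f\|\le M(1+\|x\|)\Theta(u).$$

**Remark:** Let $f=f_0(x,t)+F(x,t)u$, where $f_0$ and $F$ grow at most linearly in $x$. Let $h_0$ and $L_0$ be bounded below. If $L=L_0(x,t)+\Psi(u)$ with $\Psi(u)/\|u\|\to\infty$, then the problem is coercive by (G1), with $\Theta=1+\Psi-\min\Psi$. If $L=L_0(x,t)+L_1(x,t)\|u\|^r$ with $r\ge2$ and $\inf L_1>0$, then it is coercive by (G2), with $\Theta=1+\|u\|^r$.

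**Lemma 3:** (i) Every bounded sequence in $Z$ is tempered.

(ii) For a coercive problem, every sequence with nonincreasing costs and bounded initial states is tempered.

(iii) A tempered sequence has an accumulation point, and its multipliers $\lambda_j^i$ are uniformly bounded.

**Proof:** (i) Let $K$ bound the trajectories, and take

$$\Theta(u)=(1+\|u\|)\Big(1+\max_{\|x\|\le K,\ t\in T}\big(\|f\|+\|f_x\|+\|L_x\|\big)\Big).$$

(ii) The costs are at least $-2M$, and $\int\Theta(u^i)\,dt\le M(g_0(z^0)+2M)$. Gronwall's inequality then bounds the trajectories.

(iii) The last bound in (8) gives uniform tightness. The vectors $\lambda_j^i(1)$ are bounded, and $\|\dot\lambda_j^i\|\le C\,\Theta(u^i)(1+\|\lambda_j^i\|)$. Gronwall's inequality applies again. ∎

## 3. An Algorithm Prototype and Its Convergence

Theorem 4 of [15] asks for a fixed decrease in cost near each nondesirable point. With unbounded controls we have no lower bound on the step sizes near such a point. We therefore compare the decrease with the distance travelled.

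**Algorithm Prototype:** In a metric space with metric $\rho$, construct points $z^i$, costs $J_i$, step sizes $\alpha_i>0$ and residuals $e_i\ge0$ such that

$$J_{i+1}\le J_i-\tfrac14\alpha_ie_i^2,\qquad\rho(z^{i+1},z^i)\le\alpha_ie_i\qquad(i=0,1,\dots). \tag{9}$$

**Theorem 1:** Suppose that (9) holds and that $\inf J_i>-\infty$.

(i) If $\sum\alpha_i=\infty$, then $\liminf e_i=0$. If $\sum\alpha_i<\infty$, then $\sum\alpha_ie_i<\infty$.

(ii) If $\liminf e_i=0$, then every accumulation point is the limit of a subsequence along which $e_i\to0$.

**Proof:** By (9), $\sum\alpha_ie_i^2<\infty$. This and the Cauchy–Schwarz inequality give (i).

Suppose that (ii) fails at an accumulation point $\bar z$. Then there are $\varepsilon>0$ and $N$ such that $e_i\ge\varepsilon$ for all $i$ in

$$I=\{i\ge N:\rho(z^i,\bar z)<2\varepsilon\}.$$

Consequently $\sum_{i\in I}\rho(z^{i+1},z^i)\le\varepsilon^{-1}\sum\alpha_ie_i^2<\infty$. Choose $i_0\in I$ such that $\rho(z^{i_0},\bar z)<\varepsilon$ and the terms with $i\in I$, $i\ge i_0$, add up to less than $\varepsilon$. By induction, every $i\ge i_0$ belongs to $I$. This contradicts $\liminf e_i=0$. ∎

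## 4. A Weighted Dual Method of Centers

The algorithm below has a step size parameter $\beta\in(0,1)$ and a second parameter $\Lambda\in[1,\infty]$. For $\Lambda=\infty$ the weight in Step 2 is identically 1. With $h_0=0$, it is then the method of Pironneau and Polak, that is, Algorithm 2 of [15].

**Algorithm 1:**

*Step 0:* Choose $z^0\in Z$ satisfying (4). Set $i=0$.

*Step 1:* Compute $x^i$, $\lambda_j^i$, $c_j^i$ and $D_j^i$ at $z^i=(\xi^i,u^i)$.

*Step 2:* Compute the weight

$$\sigma^i(t)=\max\Big\{1,\ \frac{\max_j\|D_j^i(t)\|}{\Lambda(1+\|u^i(t)\|)}\Big\}. \tag{10}$$

*Step 3:* Find a maximizer $\mu^i$ and the value $\phi_i$ of the quadratic program

$$\phi_i=\max_{\mu\in\Sigma}\Big\{\sum_{j\ge1}\mu_jg_j(z^i)-\frac12\Big\|\sum_j\mu_jc_j^i\Big\|^2-\frac12\int_0^1\frac{\|\sum_j\mu_jD_j^i\|^2}{\sigma^i}\,dt\Big\}. \tag{11}$$

*Step 4:* If $\phi_i=0$, stop.

*Step 5:* With $c^i=\sum_j\mu_j^ic_j^i$ and $D^i=\sum_j\mu_j^iD_j^i$, set $d^i=-(c^i,D^i/\sigma^i)$.

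*Step 6:* Let $\alpha_i$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ for which

$$\max\big\{g_0(z^i+\alpha d^i)-g_0(z^i);\ \ g_j(z^i+\alpha d^i),\ j\ge1\big\}\le\frac\alpha2\phi_i. \tag{12}$$

*Step 7:* Set $z^{i+1}=z^i+\alpha_id^i$, increase $i$ by 1, and return to Step 1.

At a feasible point, all three terms in (11) are nonpositive. Put $\bar g_0^i=0$, and $\bar g_j^i=g_j(z^i)$ for $j\ge1$.

**Lemma 4:** If $z^i\in Z$ is feasible, then $\|d^i\|_2^2\le2|\phi_i|$ and

$$\bar g_j^i+g_j'(z^i)d^i\le\phi_i\qquad(0\le j\le p+q). \tag{13}$$

**Proof:** Let $Q=\|c^i\|^2+\int\|D^i\|^2/\sigma^i\,dt$. Since $\sigma^i\ge1$, we have $\|d^i\|_2^2\le Q\le2|\phi_i|$.

The left side of (13) is the partial derivative with respect to $\mu_j$, at $\mu^i$, of the function maximized in (11). At a maximizer over $\Sigma$, no partial derivative exceeds the $\mu^i$-weighted mean of the partial derivatives. That mean equals $\sum_j\mu_j^i\bar g_j^i-Q=\phi_i-Q/2$. ∎

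**Lemma 5:** For all $M,\varepsilon>0$ there is $\underline\alpha>0$ with the following property. If $z^i$ is feasible, $\|z^i\|_\infty\le M$ and $\phi_i\le-\varepsilon$, then Step 6 terminates and $\alpha_i\ge\underline\alpha$.

**Proof:** By Lemma 1, $\|d^i\|_\infty$ is bounded in terms of $M$. Hence there is $\bar\alpha\in(0,1]$, depending only on $M$ and $\varepsilon$, such that for $\alpha\le\bar\alpha$ the $j$-th entry of the maximum in (12) is at most

$$\bar g_j^i+\alpha g_j'(z^i)d^i+\frac{\alpha\varepsilon}2\le\alpha\phi_i+\frac{\alpha\varepsilon}2\le\frac\alpha2\phi_i .$$

Here we used (13) and $\bar g_j^i\le\alpha\bar g_j^i$. Take $\underline\alpha=\beta\bar\alpha$. ∎

Thus the algorithm is well defined, each iterate is a feasible point of $Z$, and the costs decrease. By (6), (12) and Lemma 4, an infinite sequence satisfies (9) with

$$J_i=g_0(z^i),\qquad e_i=(2|\phi_i|)^{1/2}.$$

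**Lemma 6:** Suppose that Algorithm 1 constructs an infinite tempered sequence. If $z^i\to(\xi,\nu)$ and $\phi_i\to0$ along a subsequence, then $(\xi,\nu)$ is desirable.

**Proof:** We work along this subsequence, and may assume that $\mu^i\to\mu\in\Sigma$. Put $\lambda^i=\sum_{j\le p}\mu_j^i\lambda_j^i$. By Lemma 3, the functions $y^i=(x^i,\lambda^i,\mu_0^i)$ are uniformly bounded. They solve $\dot y^i=G(y^i,u^i,t)$, where

$$G=\big(f,\ -f_x^T\lambda-\mu_0\nabla_xL,\ 0\big).$$

We also have $D^i=\nabla_uH(x^i,u^i,\lambda^i,\mu_0^i,t)$. By (11),

$$\mu_j^ig_j(z^i)\to0\ \ (j\ge1),\qquad c^i\to0,\qquad\int_0^1\frac{\|D^i\|^2}{\sigma^i}\,dt\to0. \tag{14}$$

We first verify (7). By (8), it holds for every term of $G$ which is $o(\Theta)$. This leaves only the term $\mu_0^i\nabla_xL$ under (G2). If $\mu_0=0$, this term tends to zero in $L_1$, because $\|L_x\|\le C\Theta$.

Suppose that $\mu_0>0$. Choose $N\ge1$ so that $\|f_u^T\lambda_j^i\|\le\frac14\mu_0\|L_u\|$ for all $i$ and all $j\le p$, at the points where $\|u^i(t)\|>N$. For large $i$ we have $\mu_0^i\ge\mu_0/2$. At those points, therefore,

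$$\|D^i\|\ge\tfrac14\mu_0\|L_u\|,\qquad\sigma^i\le\max\{1,\,2\|L_u\|/\|u^i\|\}.$$

It follows that

$$\frac{\|D^i\|^2}{\sigma^i}\ge\frac{\mu_0^2}{32}\|L_u\|\min\{\|L_u\|,\|u^i\|\}.$$

After $N$ is increased if necessary, (G2) gives $\|L_x\|\le C\|D^i\|^2/\sigma^i$ on $\{\|u^i\|>N\}$. Now (7) follows from (14).

By Lemma 2(ii), a further subsequence of $(x^i,\lambda^i)$ converges uniformly to a pair $(x,\lambda)$ satisfying (i) of Definition 3. Conditions (ii) and (iii) follow from (5), feasibility and (14), since

$$c^i=\lambda^i(0)+\sum_{j>p}\mu_j^i\nabla h_j(\xi^i).$$

Finally, for each $N$ the weights $\sigma^i$ are uniformly bounded on $\{\|u^i\|\le N+1\}$. Hence $\int\chi_N(u^i)\|D^i\|^2dt\to0$. By Lemma 2(i), $\int\chi_N\|\nabla_uH\|^2d\nu=0$ for every $N$. This is (iv). ∎

We can now prove the convergence theorem.

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $\{z^i\}$ be constructed by Algorithm 1. If the sequence is finite, its last element is desirable.

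Suppose that the sequence is infinite and tempered, with $K$ as in (8). (It is tempered, in particular, if the problem is coercive and the initial states are bounded.) Then it has at least one accumulation point. Every accumulation point is desirable in each of the following cases:

(a) $\Lambda<\infty$;

(b) there is an Osgood function $\omega$ such that $\|f_u\|+\|L_u\|\le\omega(\|u\|)$ for $\|x\|\le K$, $u\in\mathbb R^m$, $t\in T$;

(c) $\liminf\|u^i\|_\infty<\infty$.

More generally, if an infinite tempered sequence has a nondesirable accumulation point, then $\sum\alpha_i<\infty$, $\|u^i\|_\infty\to\infty$, and the whole sequence converges in $\mathbb R^n\times L_2^m$.

**Proof:** If $\phi_i=0$, the three terms in (11) vanish at $\mu^i$. Definition 3 then holds with $\mu=\mu^i$ and $\lambda=\sum_{j\le p}\mu_j^i\lambda_j^i$.

Let the sequence be infinite and tempered. Accumulation points exist by Lemma 3. Suppose that one of them is not desirable. By Lemma 6 and Theorem 1(ii), $\liminf e_i>0$. By Theorem 1(i), $\sum\alpha_i<\infty$ and

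$$\sum\|z^{i+1}-z^i\|_2\le\sum\alpha_ie_i<\infty .$$

The initial states are bounded, $\alpha_i\to0$, and $|\phi_i|$ is bounded away from zero. Lemma 5 therefore forces $\|u^i\|_\infty\to\infty$. This proves the last assertion and settles case (c).

In cases (a) and (b) there is an Osgood function $\tilde\omega$ such that

$$\|D^i(t)\|/\sigma^i(t)\le\tilde\omega(\|u^i(t)\|)\quad\text{a.e., for all }i .$$

In case (a), take $\tilde\omega(s)=\Lambda(1+s)$, by (10). In case (b), take a constant multiple of $\omega$, by Lemma 3(iii). Put $M_i=\|u^i\|_\infty$ and $\Omega(M)=\int_0^Mds/\tilde\omega(s)$. Then $M_{i+1}\le M_i+\alpha_i\tilde\omega(M_i)$. Since $\tilde\omega$ is nondecreasing,

$$\Omega(M_{i+1})\le\Omega(M_i)+\alpha_i .$$

The step sizes are summable, so $\Omega(M_i)$ is bounded. By (1), $M_i$ is bounded, which is a contradiction. ∎

By Lemma 3(i), case (c) contains Theorem 11 of [15], with one derivative less. If the problem is coercive and the initial state constraints define a bounded set, then cases (a) and (b) can be checked from the data before the algorithm is run.

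## 5. Jamming of the Unweighted Method

In this section $\Lambda=\infty$. Let $\kappa:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and let

$$\Phi(s)=\int_0^{|s|}y\,\kappa(y)\,dy. \tag{15}$$

Then $\Phi$ is even, continuously differentiable and strongly convex. For $s\ge0$ and $\gamma\ge1$,

$$\Phi(s)\le\tfrac12s\Phi'(s),\qquad\Phi(\gamma s)\ge\gamma^2\Phi(s),\qquad\Phi(\gamma s)-\Phi(s)\ge\tfrac12(\gamma^2-1)s\Phi'(s). \tag{16}$$

We consider the problem

$$\text{minimize }\int_0^1\Phi(u(t))\,dt,\qquad\dot x=u,\qquad n=m=1,\quad p=q=0. \tag{17}$$

It is coercive, with $\Theta=1+\Phi$. Since $\lambda_0=0$, the initial state never changes, so every sequence constructed by the algorithm is tempered. The only desirable control is $0$.

The iteration is

$$u^{i+1}=u^i-\alpha_i\Phi'(u^i), \tag{18}$$

and $\phi_i=-\frac12\|\Phi'(u^i)\|_2^2$. A trial step $a$ passes the test (12) exactly when $\int\tau_a(u^i)\,dt\le0$, where

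$$\tau_a(s)=\frac{\Phi(s-a\Phi'(s))-\Phi(s)}a+\frac14\Phi'(s)^2 .$$

This function is even in $s$ and, by convexity, nondecreasing in $a$. Hence Step 6 selects a positive integer power $\alpha$ of $\beta$ if

$$\int_0^1\tau_\alpha(u^i)\,dt\le0<\int_0^1\tau_{\alpha/\beta}(u^i)\,dt. \tag{19}$$

For $s\ge0$, write $s'=|s-a\Phi'(s)|$. We shall use the estimates

$$\tau_a(s)\ge-\tfrac34\Phi'(s)^2, \tag{20}$$

$$s'\le s\quad\text{and}\quad\tau_a(s)\le\tfrac14\Phi'(s)^2\qquad\text{if }a\kappa(s)\le2, \tag{21}$$

$$s'\ge s,\quad a\Phi'(s)\le2s',\quad0\le\tau_a(s)\le\frac{\Phi(s')}a+\frac14\Phi'(s)^2\qquad\text{if }a\kappa(s)\ge2. \tag{22}$$

The first follows from convexity, and the others from $s'=s|1-a\kappa(s)|$.

**Definition 6:** The algorithm *jams near every control* for problem (17) if the following holds. For every nonzero $v\in L_\infty$ and every $\varepsilon>0$, there is $u^0\in L_\infty$, equal to $v$ outside a set of measure at most $\varepsilon$, from which the algorithm constructs an infinite sequence with

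$$\sum\alpha_i<\infty,\qquad\sup_i\|u^i-v\|_2\le\varepsilon .$$

By Theorem 1(i), such a sequence converges in $L_2$. If $\varepsilon<\|v\|_2$, its only accumulation point is not desirable, and its costs stay bounded away from the minimum.

Our plan is to prescribe summable step sizes, and then to find an initial control for which the line search selects them. This control will have infinitely many thin spikes, each of which grows unnoticed until it is needed to reject a trial step. The next lemma allows all the spikes to start below a common bound. Given step sizes $\alpha_i$, an *orbit* is a sequence of nonnegative numbers with $s_{i+1}=|s_i-\alpha_i\Phi'(s_i)|$.

**Lemma 7:** Let $\alpha_0\ge\alpha_1\ge\dots>0$, and let $\{\ell_i\}$ be an orbit with $\alpha_i\kappa(\ell_i)\ge2$ for all $i$. Suppose that $0<b\le\ell_I$ and $\alpha_I\kappa(b)\ge2$ for some index $I$. Then there is an orbit with

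$$s_0\le\ell_0,\qquad s_0\le s_1\le\dots\le s_I=b,\qquad\alpha_i\kappa(s_i)\ge2\quad(i\le I).$$

**Proof:** The sets $S_i=\{s\ge0:\alpha_i\kappa(s)\ge2\}$ are closed half-lines, and $S_{i+1}\subset S_i$. On $S_i$, the $i$-th step is the map $s\mapsto s(\alpha_i\kappa(s)-1)$. This map is continuous, strictly increasing and at least the identity, and it fixes the left endpoint of $S_i$. It is therefore an increasing bijection of $S_i$. Apply the inverse maps successively to $b$. Monotonicity gives $s_i\le\ell_i$ for $i\le I$. ∎

The constructions here and in Appendix A share the following setting. Given $v$ and $\varepsilon$, fix an interval $E\subset T$ of positive length at most $\varepsilon$ such that

$$\|v\|_{L_2(E)}\le\varepsilon/2,\qquad B=\int_{T\setminus E}\Phi'(v)^2dt>0 .$$

We shall prescribe nonincreasing step sizes $\alpha_i$, which are positive integer powers of $\beta$ and depend on a large integer $k_0$. The symbol $o(1)$ denotes a quantity which tends to zero as $k_0\to\infty$, uniformly in $i$. The step sizes will satisfy $\sum\alpha_i=o(1)$.

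The control $u^0$ will equal $v$ outside $E$. It will be constant on each of a sequence of disjoint intervals $E_k\subset E$, of lengths $w_k$, and zero on the rest of $E$. We call $E_k$ *spike $k$*, and the value of $|u^i|$ on it its *height*. The controls $u^i$ are defined by (18) with the prescribed step sizes.

For large $k_0$, (21) gives $|u^i|\le|v|$ outside $E$, and hence $|u^i-v|\le\Phi'(\|v\|_\infty)\sum\alpha_i$ there. Also, $\tau_a\to-\frac34\Phi'^2$ uniformly on bounded sets as $a\to0$. Thus, for $a\in\{\alpha_i,\alpha_i/\beta\}$,

$$\int_{T\setminus E}\Phi'(u^i)^2dt=B+o(1),\qquad\int_{T\setminus E}\tau_a(u^i)\,dt=-\tfrac34B+o(1). \tag{23}$$

In particular $\phi_i\ne0$. To prove jamming, it therefore suffices to verify that $u^0$ is bounded, that

$$\sum w_k=o(1),\qquad\|u^i\|_{L_2(E)}=o(1), \tag{24}$$

and that (19) holds with $\alpha=\alpha_i$ for every $i$. By induction, the $u^i$ are then the iterates of the algorithm.

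From now on, put

$$\gamma=\frac2\beta-1,\qquad W(s)=\beta\,\frac{\Phi(\gamma s)-\Phi(s)}{2s\Phi'(s)} .$$

**Lemma 8:** Suppose that $\int_1^\infty ds/\Phi'(s)<\infty$. Let $R\ge2$ be an integer power of $1/\beta$. Suppose that there are a constant $W_0$ and, for all large $k$, numbers $b_k>0$ such that

$$\kappa(b_k)=2R^k,\qquad W(b_k)\ge W_0>1+\frac1{2(R-1)}. \tag{25}$$

Then the algorithm jams near every control.

**Proof:** The numbers $b_k$ increase to infinity. Put $a_k=R^{-k}$, so that $a_k\Phi'(b_k)=2b_k$.

*The step sizes.* Divide the iterations into consecutive phases $k=k_0,k_0+1,\dots$. Phase $k$ begins at the index $i_k$ and consists of

$$N_k=k+\lceil\log(b_{k+2}/b_{k+1})\rceil$$

steps of size $a_k$. Since $\kappa\le2R^{k+2}$ on $[b_{k+1},b_{k+2}]$,

$$a_k\log\frac{b_{k+2}}{b_{k+1}}\le2R^2\int_{b_{k+1}}^{b_{k+2}}\frac{ds}{\Phi'(s)} .$$

Hence $\sum\alpha_i=\sum_{k\ge k_0}N_ka_k=o(1)$.

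*The heights.* Consider the orbit starting at $\ell_0=b_{k_0+1}$. If $\ell_{i_k}\ge b_{k+1}$, then each step of phase $k$ multiplies $\ell_i$ by at least $2R-1\ge3$, so that $\ell_{i_{k+1}}\ge b_{k+2}$. By induction, $\ell_i\ge b_{k+1}$ throughout phase $k$, for every $k\ge k_0$.

By Lemma 7, we can give spike $k$ an initial height at most $\ell_0$ which increases to $b_k$ at the index $i_k$. In particular, $u^0$ is bounded. During phase $k$, the spike changes sign at each step and keeps the height $b_k$. Afterwards its height is nonincreasing.

*The widths.* By (25), we can choose $A>0$, independent of $k_0$, with

$$A\Big(\frac12+\frac1{2(R-1)}\Big)<\frac34B<A\Big(W_0-\frac12\Big). \tag{26}$$

Let $w_k=A/\Phi'(b_k)^2$. Then, using (16),

$$w_kb_k^2=\tfrac14Aa_k^2,\qquad w_k\Phi(b_k)\le\tfrac14Aa_k. \tag{27}$$

Since the height of spike $k$ never exceeds $b_k$, (24) follows.

*The line search.* Let $i$ belong to phase $k$. We estimate the contributions of the spikes to the first and second integrals in (19), with $\alpha=a_k$.

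1. Spike $k$ contributes exactly $A/4$ to the first integral and $A(W(b_k)+\frac14)$ to the second.

2. Spike $k-1$, if present, contributes at most $A/4$ to the first, by (21). It contributes at least $-3A/4$ to the second, by (20).

3. Let $k_0\le j\le k-2$, and let $s$ be the present height of spike $j$. During phase $j+1$ we had $a_{j+1}\kappa\le2/R\le1$ on this spike. Each step of that phase therefore lowered its height by at least $a_{j+1}\Phi'(s)$. Thus $N_{j+1}a_{j+1}\Phi'(s)\le b_j=\frac12a_j\Phi'(b_j)$, which gives $w_j\Phi'(s)^2\le AR^2/(4j^2)$. By (20) and (21), these spikes together contribute at most $o(1)$ to the first integral and at least $-o(1)$ to the second.

4. Let $j>k$. Then (22) applies to spike $j$ for both trial steps, so both contributions are nonnegative. For the step $a_k$ we have $s'\le b_j$. By (22) and (27), the first contribution is at most
$$w_j\Big(\frac{\Phi(b_j)}{a_k}+\frac{b_j^2}{a_k^2}\Big)\le\frac A2R^{k-j}.$$
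The sum over $j>k$ is at most $A/(2(R-1))$.

Adding these estimates to (23), we obtain

$$\int_0^1\tau_{a_k}(u^i)\,dt\le-\frac34B+A\Big(\frac12+\frac1{2(R-1)}\Big)+o(1),$$

$$\int_0^1\tau_{a_k/\beta}(u^i)\,dt\ge-\frac34B+A\Big(W_0-\frac12\Big)-o(1).$$

By (26), condition (19) holds for all $i$ once $k_0$ is large. ∎

**Theorem 3:** Apply Algorithm 1, with $\Lambda=\infty$, to problem (17).

(i) Let $\beta<1/2$, and let $\Phi$ be any function of the form (15). If $\int_1^\infty ds/\Phi'(s)=\infty$, then from every $z^0\in Z$ the controls either reach $0$ or converge to $0$ in measure. If the integral is finite, the algorithm jams near every control.

(ii) Let $\beta\in(0,1)$. Let $\omega$ be positive and nondecreasing, with $\omega(s)/s$ nondecreasing on $[1,\infty)$ and $\int_1^\infty ds/\omega(s)<\infty$. Then there is an infinitely differentiable $\Phi$ of the form (15), with $\Phi'(s)\le\omega(s)$ for all large $s$, for which the algorithm jams near every control.

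(iii) Let $\beta\in(0,1)$, and let $\Phi(s)=s^2/2+|s|^r/r$ with $r>2$. Then the algorithm jams near every control.

**Proof:** (i) If the integral diverges, Theorem 2(b) applies with $\omega=1+\Phi'$. An infinite sequence of controls is then uniformly tight and has $0$ as its only accumulation point. Hence $\int\min\{1,|u^i|\}\,dt\to0$.

If the integral converges, then $\kappa$ is unbounded. For any $R>1$, numbers $b_k$ with $\kappa(b_k)=2R^k$ therefore exist for large $k$. By (16),

$$W(s)\ge\frac{\beta(\gamma^2-1)}4=\frac{1-\beta}\beta>1 .$$

Thus (25) holds when $R$ is large, and Lemma 8 applies.

(ii) Put $\kappa_0(s)=\omega(s)/s$, which tends to infinity. Since $\gamma>1/\beta$, we can choose an integer power $R\ge2$ of $1/\beta$ with $\beta R(\gamma^2-\beta^{-2})\ge8$. Put $b_{-1}=1$. For $k\ge0$, let $b_k$ be the smallest number of the form $\gamma^lb_{k-1}$, $l=1,2,\dots$, at which $\kappa_0\ge2R^{k+1}$.

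Let $\kappa$ be infinitely differentiable and nondecreasing, equal to $2$ on $[0,b_0]$ and to $2R^{k+1}$ on $[b_k/\beta,\,b_{k+1}]$ for $k\ge0$. Then $\kappa(b_k)=2R^k$, and

$$2R^k\le\kappa\le2R^{k+1}\le\kappa_0\quad\text{on }[b_k,b_{k+1}].$$

Hence $\Phi'\le\omega$ on $[b_0,\infty)$.

If $b_{k+1}>\gamma b_k$, minimality gives $\kappa_0<2R^{k+2}\le R^2\kappa$ on $[b_k,b_{k+1}/\gamma]$. In all cases, therefore,

$$\int_{b_k}^{b_{k+1}}\frac{ds}{\Phi'(s)}\le R^2\int_{b_k}^{b_{k+1}}\frac{ds}{\omega(s)}+\frac{\log\gamma}{2R^k},$$

and the right side is summable in $k$. Finally, $\kappa=2R^{k+1}$ on $[b_k/\beta,\gamma b_k]$, so that

$$W(b_k)\ge\tfrac14\beta R(\gamma^2-\beta^{-2})\ge2 .$$

Lemma 8 applies with $W_0=2$.

(iii) This is proved in Appendix A. ∎

By Theorem 2(a), any finite value of $\Lambda$ removes all of these failures. For every problem (17) and every $z^0\in Z$, the controls then reach $0$ or converge to $0$ in measure.

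## Conclusion

For coercive problems with bounded initial states, the $L_\infty$ hypothesis of Williamson and Polak can be replaced by the growth condition (1) on the data. Among growth bounds with $\omega(s)/s$ nondecreasing, no weaker condition suffices for the original method. With the weight (10), condition (1) is not needed.

Three questions are left open. For $\beta\ge1/2$, we have not shown that every individual $\Phi$ with $\int_1^\infty ds/\Phi'<\infty$ leads to jamming. Our initial controls are bounded but discontinuous, and the threshold may differ for smooth ones. Finally, Definition 5 excludes dynamics which grow as fast as the running cost, for which the limiting trajectories may have jumps.

## APPENDIX A: Costs of Power Growth

We prove Theorem 3(iii), in the setting introduced before Lemma 8. This time a new spike is used at every iteration. Here $\kappa(s)=1+s^{r-2}$. For $s\ge0$ and $C\ge1$,

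$$s\Phi'(s)\le r\Phi(s),\qquad\Phi''(s)\le r\kappa(s),\qquad\kappa(Cs)\le C^{r-2}\kappa(s). \tag{A1}$$

*The step sizes.* Put

$$\eta=\frac{1-\beta}8,\qquad\vartheta=\frac34-3\eta,\qquad C=\frac r\eta .$$

Then $\vartheta/\beta-\eta>3/4$. Choose an integer power $R\ge4$ of $1/\beta$ with $rC^{r-2}(C+1)\le\eta R$. Let $\alpha_i=R^{-k_0-i}$, and define $b_i\ge1$ by $\alpha_i\kappa(b_i)=C+1$. By (A1),

$$r\,\alpha_{i+1}\kappa(Cb_i)\le\eta. \tag{A2}$$

*The heights.* Since $\kappa(b_i)\le2b_i^{r-2}$, we have $\alpha_ib_i^{r-2}\ge1$ and $b_{i+1}\le Pb_i$, where $P=(2R)^{1/(r-2)}$. Put $\Gamma=(P+1)^{1/(r-2)}$, and consider the orbit starting at $\ell_0=\Gamma b_0$. If $\ell_i\ge\Gamma b_i$, then $\alpha_i\kappa(\ell_i)\ge P+1\ge2$, and hence $\ell_{i+1}\ge P\ell_i\ge\Gamma b_{i+1}$.

By Lemma 7, we can give spike $i$ an initial height at most $\ell_0$ which increases to $b_i$ at the index $i$. Its height is $Cb_i$ at the index $i+1$, and by (A2) it decreases afterwards. In particular, $u^0$ is bounded.

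*The widths.* The heights do not depend on the widths, so we may define recursively

$$B_i=\int_{(T\setminus E)\cup E_0\cup\dots\cup E_{i-1}}\Phi'(u^i)^2dt,\qquad w_i=\frac{\vartheta\alpha_iB_i}{\Phi(Cb_i)} .$$

For large $k_0$, all the $B_i$ are positive, by (23). By (A1), $\Phi'^2\le r\kappa\Phi$. Therefore

$$B_{i+1}\le B_i+w_i\Phi'(Cb_i)^2\le B_i\big(1+r\alpha_i\kappa(Cb_i)\big).$$

By (A2), $\alpha_{i+1}B_{i+1}\le(1/R+\eta)\alpha_iB_i\le\frac12\alpha_iB_i$. Consequently,

$$\sum_{j>i}w_j\Phi(Cb_j)\le\alpha_iB_i,\qquad\sum_{j\ge0}w_j\Phi(Cb_j)\le2\alpha_0B. \tag{A3}$$

Since $\Phi(s)\ge s^2/2$ and $Cb_j\ge1$, the second inequality gives (24).

*The line search.* Fix $i$, and consider the two integrals in (19) with $\alpha=\alpha_i$.

1. Outside $E$ and on the spikes $j<i$, we have $r\alpha_i\kappa(|u^i|)\le\eta$, for large $k_0$ and by (A2). By Taylor's theorem and (A1), these sets contribute at most $(-\frac34+\eta)B_i$ to the first integral. By (20), they contribute at least $-\frac34B_i$ to the second.

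2. A spike $j>i$ contributes nonnegative amounts to both integrals, by (22). If $s$ is its height, then $s\le s'\le b_j$ for the step $\alpha_i$. Hence $\alpha_i\Phi'(s)^2\le2b_j\Phi'(b_j)\le2r\Phi(b_j)$. By (22) and (16),
$$\alpha_i\tau_{\alpha_i}(s)\le r\Phi(b_j)\le rC^{-2}\Phi(Cb_j)\le\eta\,\Phi(Cb_j).$$
By (A3), these spikes together contribute at most $\eta B_i$ to the first integral.

3. For spike $i$, we have
$$\tfrac14\alpha_i\Phi'(b_i)^2\le\tfrac12(C+1)b_i^r\le rC^{1-r}\Phi(Cb_i)\le\eta\,\Phi(Cb_i).$$
It therefore contributes at most $(\vartheta+\eta)B_i$ to the first integral. The trial step $\alpha_i/\beta$ would raise its height to at least $Cb_i/\beta$. By (16), its contribution to the second integral is at least
$$\frac{\beta w_i}{\alpha_i}\big(\beta^{-2}-C^{-2}\big)\Phi(Cb_i)\ge\Big(\frac\vartheta\beta-\eta\Big)B_i>\frac34B_i .$$

The first integral is thus at most $(-\frac34+3\eta+\vartheta)B_i=0$, and the second is positive. This proves (19) for every $i$. ∎

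## References

[1] A. Asl and M. L. Overton, "Analysis of the Gradient Method with an Armijo-Wolfe Line Search on a Class of Nonsmooth Convex Functions," arXiv:1711.08517 (2017).

[2] J. M. Ball, "A Version of the Fundamental Theorem for Young Measures," in *PDEs and Continuum Models of Phase Transitions*, Lecture Notes in Physics, vol. 344, Springer, pp. 207-215, 1989.

[3] J. Y. Bello Cruz and T. T. A. Nghia, "On the Convergence of the Forward-Backward Splitting Method with Linesearches," arXiv:1501.02501 (2015).

[4] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient Convergence in Gradient Methods with Errors," SIAM J. Optim., vol. 10, pp. 627-642 (2000).

[5] R. M. Dudley, *Real Analysis and Probability*, Cambridge University Press, 2002.

[6] Y. Feng and J. Lu, "Mirror Descent for Deterministic Optimal Control," arXiv:2605.02653 (2026).

[7] M. T. Hale, Y. Wardi, H. Jaleel and M. Egerstedt, "Hamiltonian-Based Algorithm for Optimal Control," arXiv:1603.02747 (2016).

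[8] M. Hutzenthaler, A. Jentzen and P. E. Kloeden, "Strong and Weak Divergence in Finite Time of Euler's Method for Stochastic Differential Equations with Non-Globally Lipschitz Continuous Coefficients," Proc. R. Soc. A, vol. 467, pp. 1563-1576 (2011).

[9] M. Hutzenthaler, A. Jentzen and P. E. Kloeden, "Strong Convergence of an Explicit Numerical Method for SDEs with Nonglobally Lipschitz Continuous Coefficients," Ann. Appl. Probab., vol. 22, pp. 1611-1641 (2012).

[10] V. Patel and A. S. Berahas, "Gradient Descent in the Absence of Global Lipschitz Continuity of the Gradients," arXiv:2210.02418 (2022).

[11] O. Pironneau and E. Polak, "A Dual Method for Optimal Control Problems with Initial and Final Boundary Constraints," SIAM J. Control, vol. 11, pp. 534-549 (1973).

[12] E. Polak, *Optimization: Algorithms and Consistent Approximations*, Springer, 1997.

[13] S. Salzo, "The Variable Metric Forward-Backward Splitting Algorithm under Mild Differentiability Assumptions," arXiv:1605.00952 (2016).

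[14] A. Scagliotti, "A Gradient Flow Equation for Optimal Control Problems with End-Point Cost," arXiv:2107.00556 (2021).

[15] L. J. Williamson and E. Polak, "Relaxed Controls and the Convergence of Optimal Control Algorithms (Revised)," Memorandum ERL-M424, Electronics Research Laboratory, University of California, Berkeley, 1974.

[16] A. Wintner, "The Non-Local Existence Problem of Ordinary Differential Equations," Amer. J. Math., vol. 67, pp. 277-284 (1945).
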